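# Counting the components of pseudospectra of prespecified algebraic multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract** Under two qualifications, Mengi characterized the distance from an $n\times n$ matrix to the matrices with an eigenvalue of algebraic multiplicity $r$. His formula maximizes a singular value over $r(r-1)$ real parameters and minimizes the result over the eigenvalue. He also introduced the associated pseudospectra of order $r$. We prove that, for $r\ge2$ and $n\ge 2r$, the largest number of components of such a pseudospectrum of a complex matrix is $(n/r)^{\Theta(r^2)}$. This reaches $2^{\Theta(n^2)}$, whereas an ordinary pseudospectrum has at most $n$ components. We then consider formulas for the distance with a prescribed eigenvalue that take one supremum or infimum of a singular value of a rational matrix, whose size and degree are polynomial in $n$. For $n\ge r^2$, every exact formula of this kind needs $\Omega(r^2)$ parameters on a nonempty open set of matrices, and $O(r^2)$ parameters always suffice.

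**Mathematics Subject Classification** 15A18 · 15A60 · 14P10 · 14N15 · 65F15

## 1 Introduction

Wilkinson [21] studied how far a matrix $A\in\mathbb C^{n\times n}$ lies from the matrices with a multiple eigenvalue. For multiplicity $r$ the relevant distances are

$$W_r(A,\lambda)=\min\{\|E\|:\lambda\text{ is an eigenvalue of }A+E\text{ of multiplicity at least }r\}$$

and $W_r(A)=\min_\lambda W_r(A,\lambda)$. Malyshev [13] found a singular value formula for $r=2$, and Ikramov and Nazari [8] treated $r=3$. For general $r$, Mengi [14] proved that

$$W_r(A,\lambda)\ \ge\ \tau_r(A,\lambda):=\sup_\Gamma\ \sigma_{nr-r+1}\big(I_r\otimes(A-\lambda I)+\Gamma\otimes I_n\big),\tag{1.1}$$

where $\Gamma\in\mathbb C^{r\times r}$ is strictly upper triangular. He obtained equality when a multiplicity qualification and a linear independence qualification hold at a maximizer. For extensions see [10, 11], and for a recent survey see [16].

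Two features make (1.1) expensive to use. It has $r(r-1)$ real parameters, and it must still be minimized globally over $\lambda$. This work asks how much of that difficulty belongs to the distance itself. The answer depends on the sets

$$\Lambda_{\epsilon,r}(A)=\{\lambda\in\mathbb C:W_r(A,\lambda)<\epsilon\}$$

introduced in [14, Sect. 4.1]. For $r=1$ each component contains an eigenvalue, so there are at most $n$ components. Their coalescence determines $W_2(A)$ [1] and bounds $W_r(A)$ from below [5]. Mengi observed that for higher orders a component may contain no eigenvalue, so this count no longer applies.

Let $N(n,r)$ be the largest number of components of $\Lambda_{\epsilon,r}(A)$ over all $A\in\mathbb C^{n\times n}$ and $\epsilon>0$. We prove that, with an absolute constant $c>0$,

$$(n/r)^{cr^2}\ \le\ N(n,r)\ \le\ (25n/r)^{4r^2}\qquad(r\ge2,\ n\ge 2r).\tag{1.2}$$

We have found no estimate of $N(n,r)$ for $r\ge2$ in the literature. Diagonal matrices give the lower bound $\lfloor n/r\rfloor$, and an upper bound $n^{O(r^2)}$ can be derived from the general results of Basu, Pasechnik and Roy [3]. The main contribution is the lower bound in (1.2), which is constructed in the next section and summarized in Theorem 2.7. Section 3 proves the upper bound. Section 4 shows that $r^2$ is the optimal order for the number of parameters in a broad class of singular value formulas.

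Throughout, $2\le r\le n$, multiplicity is algebraic, $\|\cdot\|$ is the two-norm, and $\sigma_j$ is the $j$th largest singular value. We use freely that $W_r(A,\lambda)$ is 1-Lipschitz in each argument.

## 2 A lower bound for $N(n,r)$

We construct components in a form that survives perturbation of the matrix.

**Definition 2.1** The matrix $A$ has $N$ *wells at level* $\epsilon$ if there are $N$ disjoint open discs such that $W_r(A,\cdot)>\epsilon$ on the boundary of each disc and $W_r(A,\cdot)<\epsilon$ somewhere in each disc.

This is an open condition on $A$. Each well contains a component of $\Lambda_{\epsilon,r}(A)$ and a local minimizer of $W_r(A,\cdot)$.

An eigenvalue of multiplicity $r$ imposes only $r$ complex equations, so the exponent $r^2$ needs explanation. We arrange that, for perturbations of norm at most one, one equation forces a block $X$ of the perturbation to have orthonormal columns. A second equation then becomes a sum of squares, and it forces three matrix equations $X^*\Psi_iX=0$. These encode a Schubert problem with many solutions. A third equation assigns a different eigenvalue to each solution.

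### 2.1 Reduction to structured perturbations

For matrices $A_0,B,C$, let

$$S_\rho=\{\lambda:\lambda\text{ has multiplicity at least }r\text{ in }A_0+B\Delta C\text{ for some }\|\Delta\|\le\rho\}.$$

Perturbations of this form are standard in the theory of spectral value sets [7].

**Theorem 2.2** *Suppose $CB=0$. There are matrices $A_t$, $t\ge1$, similar to $A_0$, with the following properties for every $\rho>0$.*

*(i) If $\lambda\in S_\rho$, then $W_r(A_t,\lambda)\le\rho/t^2$.*

*(ii) If a closed set $\mathcal C\subseteq\mathbb C$ is disjoint from $S_\rho$, then $W_r(A_t,\cdot)>\rho/t^2$ on $\mathcal C$ for all large $t$.*

*Proof* Removing isometric factors from $B$ and $C$ does not change the set $\{B\Delta C:\|\Delta\|\le\rho\}$. We may therefore assume that $B$ has full column rank and $C$ has full row rank. Extend the columns of $B$ to a basis of $\ker C$, and append the columns of a right inverse of $C$. In this basis $B=[I\ 0\ 0]^T$ and $C=[0\ 0\ I]$.

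Write $A_0$ in the same basis, and put $T=\operatorname{diag}(tI,I,t^{-1}I)$ and $A_t=T^{-1}A_0T$. Then $T^{-1}B\Delta CT=t^{-2}B\Delta C$, which gives (i).

If $\|E\|\le\rho/t^2$, the $(1,3)$ block of $TET^{-1}$ has norm at most $\rho$, and its other blocks are $O(1/t)$. If (ii) failed along a sequence $t\to\infty$, a subsequence of the matrices $A_0+TET^{-1}$ and of their multiple eigenvalues would converge. The limiting eigenvalue would lie in $\mathcal C\cap S_\rho$. □

### 2.2 Three quadratic equations with many solutions

**Theorem 2.3** *Let $\kappa,w$ be positive integers, $k=2\kappa$ and $p=3w+8\kappa$. There are $\Psi_1,\Psi_2,\Psi_3\in\mathbb C^{p\times p}$ and $a\in\mathbb C^p$ such that*

$$\mathcal T=\{\|X^*a\|^2: X\in\mathbb C^{p\times k},\ X^*X=I,\ X^*\Psi_iX=0\ \ (i=1,2,3)\}$$

*is finite and has at least $\big(e^{-2}(1+w/\kappa)\big)^{2\kappa^2}$ elements.*

*Proof* Put $q=3w+2\kappa$. Choose six general subspaces $\mathcal K_i\subset\mathbb C^q$ of dimension $\kappa+2w$, and consider the $k$-dimensional subspaces $\mathcal V\subset\mathbb C^q$ with

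$$\dim(\mathcal V\cap\mathcal K_i)\ge\kappa,\qquad i=1,\dots,6.\tag{2.1}$$

The Grassmannian has dimension $6\kappa w$. Each condition defines a Schubert variety of codimension $\kappa w$, whose partition $(w^\kappa)$ has $\kappa$ parts equal to $w$.

General translates of Schubert varieties meet transversally [9], and their classes multiply like Schur polynomials [4, Sect. 9.4]. Let $\chi_\nu$ denote the Schur polynomial in $k$ variables, viewed as a character of $U(k)$, and put $\chi=\chi_{(w^\kappa)}$. Then (2.1) has a finite number $N$ of distinct solutions, and $N$ is the multiplicity of $\chi_{((3w)^k)}=\det^{3w}$ in $\chi^6$.

The partition $(w^\kappa)$ is its own complement in the $k\times w$ rectangle, so $\chi=\overline\chi\det^w$. Write $\chi^3=\sum_{|\nu|=3\kappa w}m_\nu\chi_\nu$. Orthonormality of the characters and the Cauchy–Schwarz inequality give

$$N=\int_{U(k)}|\chi|^6=\sum_\nu m_\nu^2\ \ge\ \frac{\chi(I)^6}{\sum_{|\nu|=3\kappa w}\chi_\nu(I)^2}.$$

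By Cauchy's identity [12, Sect. I.4], the denominator equals

$$\binom{3\kappa w+k^2-1}{k^2-1}\le\binom{3\kappa w+4\kappa^2}{4\kappa^2}\le\big(e(1+w/\kappa)\big)^{4\kappa^2}.$$

By Weyl's dimension formula,

$$\chi(I)=\prod_{1\le i\le\kappa<j\le2\kappa}\Big(1+\frac{w}{j-i}\Big)\ge(1+w/\kappa)^{\kappa^2}.$$

The inequality holds because $\log(1+w/x)$ is convex and the mean of $j-i$ is $\kappa$. Thus $N$ is at least the stated bound.

Next choose matrices $L_i$ with $\ker L_i=\mathcal K_i$. On $\mathbb C^p=\mathbb C^q\oplus(\mathbb C^\kappa)^6$, let $\Phi_i$ be the matrix of the Hermitian form

$$(v,y_1,\dots,y_6)\mapsto\|L_iv\|^2-\|y_i\|^2,$$

and set $\Psi_j=\Phi_{2j-1}+\mathrm i\Phi_{2j}$. The three equations $X^*\Psi_jX=0$ say that all six forms vanish on the range of $X$.

On such a range, $v=0$ implies $y_i=0$ for all $i$. The range is therefore a graph over a $k$-dimensional subspace $\mathcal V\subset\mathbb C^q$. Since $y_i\in\mathbb C^\kappa$, the restriction $L_i|_{\mathcal V}$ has rank at most $\kappa$, which is (2.1). Conversely, every solution of (2.1) arises in this way, by embedding each $L_i\mathcal V$ isometrically in $\mathbb C^\kappa$.

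Finally take $a=(a_0,0,\dots,0)$. If the columns of $Y$ form a basis of $\mathcal V$, then

$$\|X^*a\|^2=a_0^*\Pi_{\mathcal V}a_0,\qquad \Pi_{\mathcal V}=Y\Big(Y^*\big(I+\textstyle\sum_iL_i^*L_i\big)Y\Big)^{-1}Y^*.$$

The Hermitian matrix $\Pi_{\mathcal V}$ depends only on $\mathcal V$ and has range $\mathcal V$. These $N$ matrices are distinct, so a generic $a_0$ gives $N$ distinct values. □

### 2.3 Construction of the matrix

Fix the data of Theorem 2.3, together with integers

$$r=18k+\ell,\qquad \ell\ge18,\qquad n\ge r+600(p+1).$$

Constants in $O(\cdot)$ may depend on these data. They do not depend on the two parameters $0<\eta\le1$ and $R>2$ used below.

Put $M_{5+i}=\Psi_i$ and $M_{12-i}=\Psi_i^*$ for $i=1,2,3$, so that $M_{17-j}=M_j^*$. Define

$$h(z)=z^{18}+z^{16},\qquad M(z)=\eta z^{17}aa^*+z^{16}I_p+\sum_{j=6}^{11}z^{18-j}M_j,$$

and the rectangular block diagonal matrices

$$H(z)=h(z)^{-1}I_k\oplus\eta\,[\,z^{-18}\ \ z^{-19}\ \cdots\ z^{-\ell}\,],\qquad F(z)=M(z)\oplus\eta\,[\,1\ \ z\ \cdots\ z^{17}\,]^T.$$

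Their sizes are $(k+1)\times(k+\ell-17)$ and $(p+18)\times(p+1)$. The blocks $h^{-1}I_k$ and $M$ carry the equations of Theorem 2.3. The other two blocks allow the small corrections that make the eigenvalues coincide exactly. Finally let

$$Q(z)=\operatorname{diag}\big(1-(z/j)^{600}\big)_{j=2}^{p+2},\qquad\omega=R^{35/2},$$

$$G(z)=\omega H(z)\ \oplus\ \omega^{-1}F(z)Q(z/R)^{-1}.$$

We realize $G(z)=C(zI-A_0)^{-1}B$ with one companion block for each row of $H$ and one for each column of $F(z)Q(z/R)^{-1}$. These blocks have total size $r+600(p+1)$. To reach size $n$, append diagonal entries $(p+3)R,(p+4)R,\dots$ to $A_0$ and pad $B,C$ with zeros. Since $G(z)=O(z^{-2})$ at infinity, $CB=0$.

The eigenvalues of $A_0$ are the $r$ roots of $h(z)^kz^\ell$ and $n-r$ simple eigenvalues $R\zeta$. Here $\zeta$ runs over a fixed set in $|\zeta|\ge2$. Take the unit circle and small disjoint circles about the points $\zeta$, and dilate them by $R$. On the dilated circles $\|G\|=O(R^{-1/2})$. Moreover,

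$$\det(zI-A_0-B\Delta C)=\det(zI-A_0)\det(I-\Delta G(z)).\tag{2.2}$$

For large $R$, no eigenvalue can therefore cross these circles while $\|\Delta\|\le2$. Hence $A_0+B\Delta C$ has exactly $r$ eigenvalues in $|z|<R$, and all its other eigenvalues are simple. Let $s_j(\Delta)$ be the sum of the $j$th powers of these $r$ eigenvalues.

Partition

$$\Delta=\begin{bmatrix}K&U^*\\V&L\end{bmatrix}$$

conformally with the two blocks of $G$. Let $K_0$ be the leading $k\times k$ block of $K$, and let $U_0,V_0$ consist of the first $k$ columns of $U,V$. Write $[z^{-j}]$ for a Laurent coefficient at infinity, and define

$$P(z)=z^{-18}\big(h(z)I_k-U_0^*F(z)V_0\big),\qquad \pi_j=-j\,[z^{-j}]\operatorname{tr}\log P(z).$$

Since $P(\infty)=I$, each $\pi_j$ is a polynomial in $\eta$ and the entries of $\Delta$. It does not involve $R$.

**Theorem 2.4** *For each $\eta$ and all sufficiently large $R$, uniformly for $\|\Delta\|\le2$,*

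$$s_1=\pi_1+O(\eta^2),\qquad s_2=\pi_2+O(\eta),\qquad s_{17}=\pi_{17}+O(\eta+\|K_0\|).$$

*Proof* Let $1\le j\le17$. The argument principle, (2.2) and an integration by parts yield

$$s_j(\Delta)-s_j(0)=\sum_{m\ge1}\frac jm\cdot\frac1{2\pi\mathrm i}\oint_{|z|=R}z^{j-1}\operatorname{tr}(\Delta G(z))^m\,dz.\tag{2.3}$$

The terms with $m\ge35$ total $O(R^{17-35/2})$, which tends to zero.

For $m\le34$, expand the trace into products of blocks. Consider a product with $\alpha$ factors $\omega H$ and $\beta$ factors $\omega^{-1}FQ^{-1}$. We may move its contour to $|z|=2$. There $Q(z/R)^{-1}=I+O(R^{-600})$, while $\omega^{\alpha-\beta}\le R^{595}$. Replacing $Q$ by $I$ thus causes an error $O(R^{-5})$.

The integral is now $\omega^{\alpha-\beta}$ times the coefficient of $z^{-j}$ in a rational function. This function is independent of $R$ and is $O(z^{17\beta-18\alpha})$ at infinity. If $\alpha>\beta$, it is $O(z^{-18})$ and the coefficient vanishes. If $\alpha<\beta$, the prefactor tends to zero. Up to an error smaller than $\eta^2$ for large $R$, only the products with $\alpha=\beta$ remain. They are $O(z^{-\alpha})$ at infinity.

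In these products replace $H$ by $H_0=h^{-1}I_k\oplus0$. The error is $O(\eta)$. For $j=1$ it is $O(\eta^2)$, because only $\alpha=1$ contributes, and it does so through the coefficient of $z^{17}$ in $F$, which is $O(\eta)$.

If the factors $H_0$ and $F$ do not alternate cyclically, then $\alpha\ge2$ and a cyclic shift of the product contains $H_0KH_0$. Its contribution is therefore $O(\|K_0\|)$. For $j=1$ the contribution is zero. For $j=2$ it is $O(\eta^2)$, since only the coefficient of $z^{17}$ in each factor $F$ enters.

For each $\alpha\le17$ there are two alternating products. Together they contribute to (2.3) the amount

$$j[z^{-j}]\sum_{\alpha=1}^{17}\frac1\alpha\operatorname{tr}\big(h^{-1}U_0^*FV_0\big)^\alpha=-j[z^{-j}]\operatorname{tr}\log\big(I-h^{-1}U_0^*FV_0\big).$$

Adding $s_j(0)=-jk[z^{-j}]\log(z^{-18}h)$ gives $\pi_j$. □

### 2.4 Location of the multiple eigenvalues

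First we show that every element of $\mathcal T$ produces an eigenvalue of multiplicity $r$.

**Theorem 2.5** *There is a constant $c_1$, independent of $\eta$, such that for each $\eta$ and all sufficiently large $R$,*

$$(\eta/r)\,\mathcal T\subseteq S_{1+c_1\sqrt\eta}.$$

*Proof* Let $\mu=\|X^*a\|^2\in\mathcal T$ and $\lambda=\eta\mu/r$. Multiplying $X$ on the right by a unitary matrix, we may assume $X^*a=\sqrt\mu\,e_1$. Let $J$ have ones in the positions $(i,i+1)$, $1\le i\le k$, and zeros elsewhere. Choose

$$K=\omega^{-1}J,\qquad L=0,\qquad V=\begin{bmatrix}X&0\\ \sqrt\eta\,e_1^T&0\end{bmatrix},\qquad U^*=\left[\begin{matrix}\begin{bmatrix}X^*\\0\end{bmatrix}&Z\end{matrix}\right],$$

where $Z\in\mathbb C^{(k+\ell-17)\times18}$ is to be determined. Then

$$\|\Delta\|\le1+\omega^{-1}+\sqrt\eta+\|Z\|.\tag{2.4}$$

Put $D(z)=h(z)I_k\oplus z^\ell$, so that $DH$ is a polynomial matrix. By (2.2) and a Schur complement, the eigenvalues in $|z|<R$ are the zeros, with multiplicities, of

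$$f_R(z)=\det\Big(D(z)-D(z)H(z)\big(J+U^*F(z)Q(z/R)^{-1}V\big)\Big).$$

The matrix $Z$ enters only the first column of this determinant, so $f_R$ is affine in $Z$. As $R\to\infty$, $f_R$ converges locally uniformly to the polynomial $f_\infty$ obtained by setting $Q=I$.

We have $X^*M(z)X=\eta\mu z^{17}e_1e_1^T+z^{16}I$. Hence the matrix defining $f_\infty$ is

$$\operatorname{diag}(z^{18},\dots,z^{18},z^\ell)-\sum_{i=1}^ke_ie_{i+1}^T-\big(\eta\mu z^{17}e_1+g(z)\big)e_1^T,$$

where

$$g_i=\eta^{3/2}\sum_{j=1}^{18}Z_{ij}z^{j-1}\quad(i\le k),\qquad g_{k+1}=\eta^{5/2}\sum_{i=1}^{\ell-17}\sum_{j=1}^{18}Z_{k+i,j}z^{\ell-18-i+j}.$$

Expansion along the first column gives

$$f_\infty(z)=z^r-\eta\mu z^{r-1}-\sum_{i=1}^kg_i(z)z^{r-18i}-g_{k+1}(z).$$

The part that is linear in $Z$ maps onto all polynomials of degree less than $r$.

The first two terms of $f_\infty$ agree with those of $(z-\lambda)^r$. The remaining coefficients of $(z-\lambda)^r$ are $O(\eta^2)$, and those of degree less than $\ell$ are $O(\eta^{18k+1})$. Thus $f_\infty=(z-\lambda)^r$ for some $Z_\infty=O(\sqrt\eta)$.

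The equations $f_R^{(i)}(\lambda)=0$, $0\le i<r$, form a linear system for $Z$. It converges to a system of full row rank that is solved by $Z_\infty$. For large $R$ it therefore has solutions $Z_R\to Z_\infty$. The claim follows from (2.4) and the finiteness of $\mathcal T$. □

For each $\eta$, fix $R=R(\eta)$ so large that all the preceding statements hold, and write $S_\rho(\eta)$ for the resulting sets. The next result is an asymptotic converse of Theorem 2.5.

**Theorem 2.6** *Suppose $\eta_i\to0$, $\limsup\rho_i\le1$ and $\lambda_i\in S_{\rho_i}(\eta_i)$. Then $\rho_i\to1$ and $\operatorname{dist}(r\lambda_i/\eta_i,\mathcal T)\to0$.*

*Proof* It suffices to show that every subsequence has a further subsequence with these properties. We may thus assume that the corresponding perturbations $\Delta_i$ converge to some $\Delta$ with $\|\Delta\|\le1$. The eigenvalues outside $|z|<R$ are simple, so

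$$s_j(\Delta_i)=r\lambda_i^j.$$

Split $U_0$ and $V_0$ into their first $p$ rows $U_1,V_1$ and their remaining rows $U_2,V_2$. The definition of $P$ gives

$$\pi_1=\eta\big(a^*V_1U_1^*a+O(\|V_2\|)\big).\tag{2.5}$$

Theorem 2.4 now shows that $\lambda_i=O(\eta_i)$. In particular $s_2(\Delta_i)$ and $s_{17}(\Delta_i)$ tend to zero.

At the limit $\Delta$, with $\eta=0$, we have

$$P(z)=I+z^{-2}(I-U_1^*V_1)-\sum_{j=6}^{11}z^{-j}U_1^*M_jV_1 .$$

By Theorem 2.4, $0=\pi_2=-2\operatorname{tr}(I-U_1^*V_1)$. Since $U_1$ and $V_1$ are contractions with $k$ columns, it follows that $U_1=V_1=:X$ and $X^*X=I$. Consequently $\|\Delta\|\ge1$, and $\rho_i\to1$.

The first $k$ columns of $\Delta$ have norm at most one and contain the unit columns of $X$. Hence $K_0=0$ and $V_2=0$. Theorem 2.4 then gives $\pi_{17}=0$. Only the quadratic term of the logarithm contributes to this coefficient, so

$$0=\pi_{17}=\frac{17}2\sum_{j=6}^{11}\operatorname{tr}\big(X^*M_jX\,X^*M_{17-j}X\big)=17\sum_{j=1}^3\|X^*\Psi_jX\|_F^2 .$$

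Thus $\|X^*a\|^2\in\mathcal T$. Finally, (2.5) and Theorem 2.4 give $r\lambda_i/\eta_i\to\|X^*a\|^2$. □

We can now state the result of the construction.

**Theorem 2.7** *Let $\theta>0$, and let $\kappa,w,r,n$ be positive integers with*

$$r\ge36\kappa+18,\qquad n\ge r+600(3w+8\kappa+1).$$

*There are $\epsilon>0$ and a nonempty open set of matrices $A\in\mathbb C^{n\times n}$ such that*

*(i) $A$ has at least $\big(e^{-2}(1+w/\kappa)\big)^{2\kappa^2}$ wells at level $\epsilon$;*

*(ii) $\epsilon<(1+\theta)W_r(A)$, so the minimum in each well is within a factor $1+\theta$ of the global minimum.*

*Proof* Choose open discs centred at the points of $\mathcal T$, with disjoint closures. By Theorem 2.6 there is $\rho>1$ with $\rho^2<1+\theta$ such that $(r/\eta)S_\rho(\eta)$ lies in the union of these discs for all small $\eta$. The same theorem shows that $S_{1/\rho}(\eta)$ is empty for small $\eta$. Fix such an $\eta$ with $1+c_1\sqrt\eta<\rho$, and scale the discs by $\eta/r$.

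Take $A=A_t$ from Theorem 2.2, with $t$ large, and put $\epsilon=\rho/t^2$. By Theorems 2.5 and 2.2(i), $W_r(A,\cdot)<\epsilon$ at the centres. By Theorem 2.2(ii), $W_r(A,\cdot)>\epsilon$ on the boundaries. This proves (i).

Applying Theorem 2.2(ii) to $\mathcal C=\mathbb C$ and $S_{1/\rho}$ gives $W_r(A)\ge1/(\rho t^2)$, which proves (ii). Both properties are open in $A$. □

**Corollary 2.8** *There is an absolute constant $c>0$ such that, whenever $n\ge2r$, all matrices in some nonempty open subset of $\mathbb C^{n\times n}$ have at least $(n/r)^{cr^2}$ wells at a common level.*

*Proof* We take $c=1/(2\cdot10^{10})$. If $r\ge10^5$, choose $\kappa=\lfloor r/10^5\rfloor$ and $w=\lfloor n/4000\rfloor$. Then $r\ge36\kappa+18$ and

$$600(3w+8\kappa+1)\le0.45n+0.024n+0.003n<n-r.$$

Also $1+w/\kappa\ge(w+1)/\kappa\ge25n/r$ and $2\kappa^2\ge cr^2$. The claim follows from Theorem 2.7.

If $r<10^5$, take a diagonal matrix with $\lfloor n/r\rfloor$ distinct eigenvalues, each of multiplicity at least $r$. At a small level it has $\lfloor n/r\rfloor\ge(n/r)^{1/2}\ge(n/r)^{cr^2}$ wells. □

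For fixed $r\ge54$ and $n\to\infty$, Theorem 2.7 gives the better estimate $N(n,r)\ge c_r\,n^{2\lfloor(r-18)/36\rfloor^2}$ with $c_r>0$.

## 3 An upper bound for $N(n,r)$

### 3.1 A quadratic description

For $V\in\mathbb C^{n\times r}$ and strictly upper triangular $\Gamma\in\mathbb C^{r\times r}$, put

$$Y=AV-V(\lambda I+\Gamma).$$

If $V$ has full column rank and pseudoinverse $V^+$, then $(A-YV^+)V=V(\lambda I+\Gamma)$. Hence

$$W_r(A,\lambda)\le\|YV^+\|.\tag{3.1}$$

A Schur form of an optimally perturbed matrix shows that equality holds for some $\Gamma$ and some $V$ with $V^*V=I$. Therefore $W_r(A,\lambda)\le\epsilon$ if and only if

$$V^*V-I=0,\qquad Y^*Y+S^2-\epsilon^2I=0\tag{3.2}$$

for some $V$, some $\Gamma$ and some Hermitian $S$.

Let $v\in\mathbb R^d$, $d=2nr$, list the real coordinates of $V$. Let $x$ list the $2r^2-r+2\le2r^2$ real coordinates of $(\lambda,\Gamma,S)$. Then (3.2) reads $f(v,x)=0$, where $f$ has $2r^2$ real components. Each component is a quadratic form in $v$ plus a term independent of $v$, and has degree at most two in $x$. The zero set $\mathcal Z$ of $f$ is compact, because on it $V,Y,S$ are bounded and $\lambda I+\Gamma=V^*(AV-Y)$.

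### 3.2 Counting critical points

Systems with few quadratic equations are known to have few components [2, 3, 6]. The following direct count gives the base $n/r$ needed in (1.2).

**Theorem 3.1** *For all $2\le r\le n$ we have $N(n,r)\le(25n/r)^{4r^2}$.*

*Proof* Finitely many points in distinct components of $\Lambda_{\epsilon,r}(A)$ lie in distinct components of $\{W_r(A,\cdot)\le\epsilon'\}$ for some $\epsilon'<\epsilon$. This last set is the projection of the corresponding $\mathcal Z$. So it suffices to bound the number of components of $\mathcal Z$.

Enclose these components in disjoint bounded open sets on whose boundaries $f\ne0$. For every small vector $b$, the function $\|f\|^2+\langle b,(v,x)\rangle$ has a local minimizer in each of these sets. By Sard's theorem we can choose $b$ so that all its critical points are nondegenerate. They give nonsingular solutions of

$$y=f(v,x),\qquad 2Df(v,x)^Ty+b=0,$$

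since eliminating $y$ from the Jacobian leaves the Hessian.

Group the variables as $v$ and $(x,y)$. The second group has $g\le4r^2$ variables. There are $d$ equations of bidegree at most $(1,3)$ and $g$ equations of bidegree at most $(2,2)$. By the multihomogeneous Bézout theorem [15], the number of nonsingular solutions is at most the coefficient of $\alpha^d\beta^g$ in $(\alpha+3\beta)^d(2\alpha+2\beta)^g$. This coefficient is at most

$$6^g\binom{d+g}{g}\le\big(3e(n/r+2)\big)^{4r^2}\le(25n/r)^{4r^2}.\qquad\square$$

This completes the proof of (1.2). Taking $r=\lfloor n/2\rfloor$ in the lower bound shows that $\max_rN(n,r)=2^{\Theta(n^2)}$.

## 4 The number of parameters in a singular value characterization

**Definition 4.1** A *singular value formula* with $m$ parameters and complexity $s\ge2$ is a function

$$\varphi(\lambda)=\sup_{\gamma\in\mathbb R^m,\ q(\lambda,\gamma)\ne0}\sigma_j\left(\frac{\mathcal M(\lambda,\gamma)}{q(\lambda,\gamma)}\right),$$

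or the same expression with an infimum. The matrix $\mathcal M$ has at most $s$ rows and columns. Its entries and the scalar $q$ are complex polynomials of degree at most $s$ in $\Re\lambda$, $\Im\lambda$ and $\gamma$.

All the data of the formula may depend on $A$ in an arbitrary way. The function $\tau_r(A,\cdot)$ in (1.1) is an example, with $m=r(r-1)$ and $s=nr$.

### 4.1 Necessity of order $r^2$ parameters

Counting components is a classical source of algebraic lower bounds [18]. We use it together with two published results.

- A formula over the reals with one block of $m$ quantified variables, two free variables, and $s^{O(1)}$ polynomials of degree $s^{O(1)}$ has a quantifier-free equivalent with $s^{O(m+1)}$ polynomials of degree $s^{O(m+1)}$ [17].
- The complement of the zero set of a nonzero real polynomial of degree $\delta$ in two variables has $O((\delta+1)^2)$ components [20].

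**Theorem 4.2** *There is an absolute constant $c'>0$ with the following property. Let $n\ge2r$, and let $A$ belong to the open set of Corollary 2.8. If a singular value formula with $m$ parameters and complexity $s$ equals $W_r(A,\lambda)$ for a dense set of $\lambda\in\mathbb C$, then*

$$(m+1)\log s\ \ge\ c'r^2\log(n/r).$$

*Proof* Let $\epsilon$ be the level of the wells. If $\varphi$ is a supremum, let $\Omega$ be the set of $\lambda$ such that $\sigma_j(\mathcal M/q)\le\epsilon$ for all $\gamma$ with $q\ne0$. If it is an infimum, replace "all" by "some". In both cases

$$\{\varphi<\epsilon\}\subseteq\Omega\subseteq\{\varphi\le\epsilon\}.$$

The inequality $\sigma_j(\mathcal M/q)\le\epsilon$ says that $\mathcal M^*\mathcal M-\epsilon^2|q|^2I$ has fewer than $j$ positive eigenvalues. By Descartes' rule, which is exact for real-rooted polynomials, this is determined by the signs of the coefficients of the characteristic polynomial. Apart from the leading one, these are at most $s$ real polynomials of degree at most $2s^2$.

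Eliminate $\gamma$, and multiply the nonzero polynomials in the resulting description of $\Omega$. The product has degree $s^{O(m+1)}$. The complement of its zero set thus has $s^{O(m+1)}$ components, which we call cells. Each cell is contained in $\Omega$ or disjoint from it.

Every well contains an open set on which $W_r(A,\cdot)<\epsilon$. It therefore contains a point of some cell at which $\varphi=W_r(A,\cdot)<\epsilon$. That cell lies in $\Omega$. By density and continuity, $W_r(A,\cdot)\le\epsilon$ on the whole cell. The cell cannot meet the boundary of the well, so it lies inside the well.

Distinct wells thus contain distinct cells, and $(n/r)^{cr^2}\le s^{O(m+1)}$. □

### 4.2 Sufficiency of order $r^2$ parameters

Minimizing (3.1) directly uses more than $2nr$ parameters. We reduce this number with a device of Grigoriev and Pasechnik [6]: after a generic perturbation, the stationarity conditions confine $v$ to a kernel of small dimension.

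**Theorem 4.3** *For every $A\in\mathbb C^{n\times n}$ there is a singular value formula with $3r^2+5r+1$ parameters and complexity $16n^2r^3$ that equals $W_r(A,\lambda)$ for every $\lambda$.*

*Proof* With $f$ as in Sect. 3.1 and $y\in\mathbb R^{2r^2}$, write the part of $\langle y,f\rangle$ that is quadratic in $v$ as $v^T\mathcal H(\lambda,\Gamma,y)v$. The real symmetric matrix $\mathcal H$ is independent of $\epsilon$ and $S$. It is linear in $y$, and has total degree at most three in at most $3r^2$ real variables.

Symmetric matrices of nullity at least $3r$ have codimension $3r(3r+1)/2>3r^2$. We can therefore fix a real symmetric $\Sigma$ such that $\mathcal H+\Sigma$ has nullity less than $3r$ for all $(\lambda,\Gamma,y)$.

For $u,\xi\in\mathbb R^{3r}$ and $\tau\in\mathbb R$, let $\mathcal B$ have columns $(1,u_i,\dots,u_i^{d-1})^T$. Define

$$\mathcal K=\mathcal H+\Sigma+\tau\mathcal B\mathcal B^T,\qquad v=\operatorname{adj}(\mathcal K)\mathcal B\xi.\tag{4.1}$$

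This makes $V$ a polynomial function of $\Re\lambda$, $\Im\lambda$ and the $3r^2+5r+1$ real parameters $\gamma=(\Gamma,y,u,\xi,\tau)$. Its degree is less than $2d^2$. Take

$$\mathcal M=Y\operatorname{adj}(V^*V)V^*,\qquad q=\det(V^*V),\qquad\varphi(\lambda)=\inf_{\gamma:\,q\ne0}\sigma_1(\mathcal M/q).$$

The degrees are at most $4rd^2=16n^2r^3$, and $\varphi\ge W_r(A,\cdot)$ by (3.1).

Every $v\in\ker(\mathcal H+\Sigma)$ has the form (4.1). Indeed, the possible columns of $\mathcal B$ span $\mathbb R^d$, so we can choose $u$ with $\mathcal B^T$ injective on this kernel. Then $\mathcal K$ is nonsingular for small $\tau\ne0$, and $\xi=\tau\mathcal B^Tv/\det\mathcal K$ gives (4.1).

Now fix $\lambda$ and put $\epsilon=W_r(A,\lambda)$. The solutions $(V,\Gamma,S)$ of (3.2) form a nonempty compact set. Minimize $\|f\|^2+t\,v^T\Sigma v$ over a closed ball containing this set in its interior. As $t\downarrow0$, the minimizers approach the solution set, so they are eventually interior. Stationarity in $v$ gives

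$$\big(\mathcal H(\lambda,\Gamma,2f/t)+\Sigma\big)v=0.$$

These minimizers are therefore of the form (4.1). Along them $V^*V\to I$ and $\limsup\|Y\|\le\epsilon$. Hence $\varphi(\lambda)\le\epsilon$. □

**Corollary 4.4** *Let $n\ge r^2$ and $b\ge6$. Let $m_*$ be the least number such that, for every $A\in\mathbb C^{n\times n}$, the function $W_r(A,\cdot)$ is a singular value formula with $m_*$ parameters and complexity at most $n^b$. Then*

$$\frac{c'}{2b}\,r^2-1\ \le\ m_*\ \le\ 3r^2+5r+1.$$

*Proof* We have $n\ge2r$, $\log(n/r)\ge\frac12\log n$ and $16n^2r^3\le n^6$. Apply Theorems 4.2 and 4.3. □

### 4.3 Comparison with Mengi's formula

- **The inner problem.** One might hope to shorten (1.1) by taking $\Gamma$ bidiagonal, Toeplitz or of fixed bandwidth, perhaps with a larger matrix or another singular value. For large $r$ and $n\ge r^2$, Theorem 4.2 rules out every such formula with $o(r^2)$ parameters and polynomial complexity, even if it is required to be exact only for generic $A$.

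- **The outer problem.** The wells belong to $W_r(A,\cdot)$, so every exact formula inherits them. For the matrices of Theorem 2.7, either $\tau_r(A,\cdot)$ has a local minimizer in every well, or (1.1) is strict somewhere on the boundary of a well. We have not determined whether Mengi's qualifications hold for these matrices, and none of our proofs uses them.

- **Computation.** Theorem 4.3 needs no qualification, but its purpose is to show that Theorem 4.2 has the right order. We do not propose it as a numerical method.

## 5 Conclusion

For $n\ge2r$, the largest number of components of a pseudospectrum of order $r$ is $(n/r)^{\Theta(r^2)}$. For $n\ge r^2$, the same exponent governs the number of parameters in exact singular value formulas of polynomial complexity. Within that class, the quadratic parameter count in (1.1) can be improved by at most a constant factor.

These are worst-case statements, and the constants are far from optimized. The construction uses strong scaling and its wells are very close together, so it does not limit low-precision methods for small $r$ such as the one in [14]. It remains open to find the best constant in the exponent, and to count the components for random matrices or for the familiar nonnormal families of [19].
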